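# Optimal Convergence Rates for Expected Signature Estimation from a Dependent Single Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the expected signature of a process can be estimated from $N$ observations of one dependent path. The known rates, due to Schenck and Huber, concern the average of block signatures on an equispaced grid. For the fractional Ornstein–Uhlenbeck process with Hurst parameter $H$, they give mean squared error $N^{-2g/(1+2g)}$ at level four, where $g=\min(2H,4H-1)$. This exponent tends to zero as $H\downarrow1/4$.

We attain the optimal rate $N^{-1}$ for every $H>1/4$ and every truncation level, uniformly over a nonparametric class of reversible Gaussian processes. Neither the observation times nor the estimator depend on $H$, and mixing is not required. On dyadic equispaced grids we find the exact minimax rate for this class, which improves on the block average whenever $H>1/2$. For general stationary mixing rough paths, a multilevel estimator improves the known general bound, and we prove that its rate is minimax optimal in the rough regime.

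# Chapter 1. Introduction

## 1.1 Mathematical Context and Motivation

Expected signatures serve as moments of a random path, and a model can be calibrated by matching them to data. When the data come from a single trajectory, the usual estimator divides it into blocks, interpolates each block linearly, and averages the block signatures.

Theorem 3.8 of Schenck's thesis [14] treats this estimator for a stationary, exponentially mixing $p$-rough path with moment bounds. With $n^{1+2/p}$ blocks of length of order $1/n$, it bounds the mean squared error (MSE) by $O(n^{-2/p})$.

The target in that theorem shrinks with the blocks. Its first level vanishes by stationarity, and its level $k$ is $O(n^{-k/p})$ by the moment assumption. Hence the constant tensor $\mathbf 1$ already has squared error $O(n^{-4/p})$. Like the later papers [10, 15], we therefore keep the block length fixed.

## 1.2 Mathematical Foundations

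Fix $d\ge2$ and $M\ge2$, and let $T^{(M)}=\bigoplus_{k=0}^M(\mathbb R^d)^{\otimes k}$. We write $|\cdot|$ for the Hilbert–Schmidt norm and $X_{s,t}=X_t-X_s$. The truncated signature of a path of bounded variation has coordinates
$$S_w(X)=\int_{0<t_1<\dots<t_k<1}dX^{w_1}_{t_1}\cdots dX^{w_k}_{t_k},\qquad w=w_1\cdots w_k,\quad k\le M.$$
For a rough path it is defined through the lift. After a change of time unit the block length is one, and the target is
$$\Phi=\mathbb E[S(X)]\in T^{(M)}.$$
Constants $c,C>0$ may depend on $d$, $M$ and the constants in the assumptions. They never depend on sample sizes or meshes.

## 1.3 Research Gap and Objectives

Observing $K$ blocks at mesh $\delta$ costs $N\asymp K/\delta$ observations. The best available results are the following.

- If interpolating one block has $L^2$ error $O(\delta^\sigma)$, the block average has MSE $O(\delta^{2\sigma}+K^{-1})$ under exponential mixing [15, Thm. 3.4]. This gives $N^{-2\sigma/(1+2\sigma)}$.
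- For fractional Ornstein–Uhlenbeck (fOU) processes, small $\delta$ and $M\ge4$, its MSE is at least of order $\delta^{2g}+K^{-1}$, with $g=\min(2H,4H-1)$. This order is attained for $M=4,5$ [15, Thm. 4.4] and gives $N^{-2g/(1+2g)}$.
- The term $\delta^{2g}$ is minimax optimal for equispaced data over the Gaussian class of Huber [10].

Our objective is to find the best rate when both the estimator and the observation times may be chosen.

## 1.4 Research Contributions

**In brief:** for reversible Gaussian processes with $H>1/4$, roughness does not affect the optimal rate.

*First*, for general mixing processes we improve $N^{-2\sigma/(1+2\sigma)}$ to $N^{-\min(2\sigma,1)}$, with a factor $\log^2N$ at $\sigma=1/2$ (Theorem 3.1). A better weak error improves this further. For $\sigma<1/2$ we prove a matching lower bound over all estimators and all deterministic observation times (Theorem 3.2).

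*Second*, and this is the main result, we attain the optimal MSE $O(N^{-1})$ over a nonparametric Gaussian class containing fOU for every $H\in(1/4,1)$ (Theorem 5.3). The proof writes $\Phi$ as a continuous polynomial of the derivative of the variance function, and estimates that derivative scale by scale.

*Third*, we improve the rate on equispaced data as well. For the same class and $M\ge4$, the minimax MSE on dyadic grids is $\delta^{2\min(4H-1,2)}+K^{-1}$, with a logarithmic correction at $H=3/4$ (Theorem 5.4).

For fOU at level four, the MSE rates compare as follows.

| $H$ | Block average [15] | Equispaced data, Theorem 5.4 | Graded times, Theorem 5.3 |
|---|---|---|---|
| 0.3 | $N^{-2/7}$ | $N^{-2/7}$ | $N^{-1}$ |
| 0.5 | $N^{-2/3}$ | $N^{-2/3}$ | $N^{-1}$ |
| 0.7 | $N^{-14/19}$ | $N^{-18/23}$ | $N^{-1}$ |

## 1.5 Organisation

Chapter 2 reviews earlier work and states the results we quote. Chapter 3 treats general mixing processes. Chapter 4 develops the Gaussian representation, and Chapter 5 derives the Gaussian rates. Chapter 6 discusses limitations. The appendix completes the proof of Theorem 3.2.

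# Chapter 2. Literature Review and Theoretical Foundations

## 2.1 Expected Signatures in Statistical Inference

Lucchese, Pakkanen and Veraart [13] prove consistency and asymptotic normality of the block average. The closest works to ours are the finite-sample analyses of Schenck [14, 15] and Huber [10].

Huber's discretisation lower bound adds to fractional Brownian motion a perturbation that vanishes on the grid. His class does not require stationary increments within a block. Ours does, so our rates do not conflict with his theorem. In Theorem 5.4 we follow his strategy of constructing two laws that agree on the grid.

## 2.2 Model-Implied Signatures

Baudoin and Coutin [1] compute the expected signature of fractional Brownian motion for $H>1/2$ by Wick's formula. Cass and Ferrucci [4] reach $H>1/4$ by integrating out one variable from each consecutive Wick pair. Hager and Pelizzari [9] also use partial integration to compute expected signatures. Chapter 4 continues this approach by integrating every pair once. This gives stability in a norm weak enough for statistical use.

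## 2.3 Multilevel and Plug-in Methods

The telescoping sum and the allocation in Theorem 3.1 come from multilevel Monte Carlo [8], which was applied to rough paths in [2]. We transfer them to a single dependent path and add the lower bound.

Plugging a nonparametric estimator into a smooth functional is a classical way to obtain a parametric rate [3]. Our separate treatment of weak and strong variance follows [12]. The use of irregular sampling against aliasing goes back to [16].

## 2.4 Standard Results

**(F1) Davydov's inequality** [5, §1.2.2]. If real random variables $\xi,\xi'$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(\xi,\xi')|\le8\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}$.

**(F2) Two-point bound** [17, Thm. 2.2]. Suppose two models have targets at distance $D$, and their data laws have Kullback–Leibler divergence at most $\kappa$. Then every estimator has MSE at least $D^2e^{-\kappa}/16$ in one of the models.

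For centred Gaussian laws on $\mathbb R^n$ with $(1-\eta)\Sigma_0\le\Sigma_1\le(1+\eta)\Sigma_0$ and $\eta\le1/2$, we may take $\kappa=n\eta^2/2$. Indeed, each relative eigenvalue $\mu$ contributes $\frac12(\mu-1-\log\mu)\le\eta^2/2$.

**(F3) Gaussian moments** [11, Thms. 1.28, 5.10]. The mean of a product of centred jointly Gaussian variables is the sum, over pairings, of the products of covariances. A polynomial $\xi$ of degree at most two in such variables satisfies $\|\xi\|_{L^r}\le C_r\|\xi\|_{L^2}$.

**(F4) Gaussian rough paths** [6, Chs. 9 and 15, in particular Thms. 15.33, 15.37; 7, Thm. 1]. Let $(X,X')$ be a continuous centred Gaussian process on $[0,1]$, started at zero, with independent coordinate pairs $(X^i,X'^i)$. Suppose that for some $\rho\in[1,2)$ and all partitions $\{I\},\{I'\}$, its increments satisfy
$$\sum_{I,I'}\big|\mathbb E[(X,X')_I\otimes(X,X')_{I'}]\big|^\rho\le\Lambda.$$
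Then $X$ and $X'$ have canonical lifts, which are the limits of their piecewise-linear interpolations. For fixed $\rho$ and $\Lambda$, the $L^2$ distance between their truncated signatures tends to zero with $\sup_t\|X_t-X'_t\|_{L^2}$.

# Chapter 3. Mathematical Framework and Convergence Theory

## 3.1 Statistical Framework

Let $X$ be the path underlying a random geometric rough path. Let $Z=S(X)$, and let $Y^{(j)}$ be the signature of the interpolation of $X$ on $[0,1]$ at mesh $2^{-j}$.

**Assumption (M₀).** $\|X_{s,t}\|_{L^{4M}}\le B$ for $s,t\in[0,1]$.

**Assumption (A).** The strong mixing coefficient of $X$ satisfies $\alpha_X(t)\le C_Xe^{-\lambda_Xt}$, with $\lambda_X>0$.

**Assumption (S).** The process $X$ and the increments of its lift are strictly stationary.

**Assumption (D).** For some $0<\sigma\le\gamma$ and all $j\ge0$,
$$\|Y^{(j)}-Z\|_{L^2}\le B2^{-j\sigma},\qquad|\mathbb E[Y^{(j)}-Z]|\le B2^{-j\gamma}.$$

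Assumptions (A) and (S) are those of [14], and (M₀) follows from its moment assumption. The first bound in (D) is Assumption 2.3 of [15], restricted to dyadic meshes. It implies the second bound with $\gamma=\sigma$. Some such condition is necessary, since adding a linear drift to the area changes $\Phi$ without changing $X$.

## 3.2 Block-Sampling Framework

Given $N\ge2$, set
$$J=\Big\lfloor\frac{\log_2N}{2\gamma+(1-2\sigma)_+}\Big\rfloor,\qquad Q=\sum_{j=0}^J2^{j(1/2-\sigma)},\qquad n_j=\Big\lceil\frac{N2^{-j(1/2+\sigma)}}{Q}\Big\rceil.$$
Note that $2^J\le N$ and that $n_j$ is nonincreasing.

Place unit blocks along the time axis: first $n_0$ blocks of scale $0$, then $n_1$ blocks of scale $1$, and so on. Each block of scale $j$ is preceded by a gap of length $(j+1)^2$ and is observed at mesh $2^{-j}$.

Let $j(i)$ be the scale of block $i$. Let $D_i$ be the value of $Y^{(j(i))}-Y^{(j(i)-1)}$ on that block, where $Y^{(-1)}=0$. The estimator is
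$$\widehat\Phi^{\rm ml}=\sum_iD_i/n_{j(i)}.$$
It uses $\sum_jn_j(2^j+1)\le2(N+2^{J+1})\le6N$ observations, over a time span $O(N)$.

## 3.3 Convergence Theorem

**Theorem 3.1 (General rate).** *Under (M₀), (A), (S) and (D),*
$$\mathbb E|\widehat\Phi^{\rm ml}-\Phi|^2\le C\begin{cases}N^{-1},&\sigma>1/2,\\ N^{-1}\log^2N,&\sigma=1/2,\\ N^{-2\gamma/(1+2\gamma-2\sigma)},&\sigma<1/2.\end{cases}$$

**Proof.** *Bias term.* By (S) the means telescope to $\mathbb EY^{(J)}$. The squared bias is therefore at most $B^22^{-2J\gamma}$.

*Fluctuation term.* Let $j=j(i)$. Assumptions (D) and (M₀) give $\mathbb E|D_i|^2\le C2^{-2j\sigma}$. Level $k$ of the signature of a polygon is bounded by the $k$th power of its length, so also $\|D_i\|_{L^4}\le C2^{jM}$.

If $i'<i$, then $j(i')\le j$, and the two blocks are at least $(j+1)^2+(i-i'-1)$ apart. Applying (F1) to each coordinate gives
$$\sum_{i'<i}\big|\mathbb E\langle D_{i'}-\mathbb ED_{i'},D_i-\mathbb ED_i\rangle\big|\le C2^{2jM}e^{-\lambda_X(j+1)^2/2}\le C2^{-2j\sigma}.$$
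Since $n_{j(i')}\ge n_j$, the total variance is at most
$$C\sum_{j\le J}2^{-2j\sigma}/n_j\le CQ^2/N.$$
In the three cases, $Q^2$ is of order $1$, $(J+1)^2$ and $2^{J(1-2\sigma)}$ respectively. Substituting $J$ proves the claim. $\square$

The stationary Ornstein–Uhlenbeck processes of [14], with any stable drift matrix, satisfy (D) with $\sigma=1/2$ [13, Thm. 2.8(ii), Rem. 2.9]. For them Theorem 3.1 gives $N^{-1}\log^2N$.

## 3.4 Optimality

**Theorem 3.2 (Lower bound for arbitrary observation times).** *Let $0<\sigma<1/2$ and $\sigma\le\gamma\le2\sigma$. The constants in (M₀), (A) and (D) can be fixed so that the following holds for all large $N$. For any $N$ deterministic times and any estimator $\widehat\Phi$ based on them, some process satisfying the four assumptions has*
$$\mathbb E|\widehat\Phi-\Phi|^2\ge cN^{-2\gamma/(1+2\gamma-2\sigma)}.$$

**Proof.** Let $U,V$ be independent centred stationary Gaussian processes with the same covariance $R$. Take $R$ smooth and supported in $(-\frac12,\frac12)$, with $R(0)=1$. Fix $t_*\in(0,\frac12)$ with $R'(t_*)\neq0$.

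Let $\lambda$ be the largest power of two with $\lambda^{\gamma+1/2-\sigma}\le N^{1/2}$, and put $a=\lambda^{-\sigma/2-1/4}$. For $\eta\in\{0,\frac12N^{-1/2}\}$ define
$$X_t=a\big(U_{\lambda t},\ \sqrt{1-\eta^2}\,V_{\lambda t}+\eta U_{\lambda t-t_*}\big),\tag{3.1}$$
with any further coordinates zero. These processes are smooth, stationary and $1$-dependent, so (M₀), (A) and (S) hold uniformly. The appendix verifies (D) uniformly.

Direct integration gives
$$\Phi_{12}=\eta a^2\big(\lambda R'(-t_*)+R(t_*)\big).$$
For large $N$ the two targets are therefore at distance at least $cN^{-1/2}\lambda^{1/2-\sigma}\ge c\lambda^{-\gamma}$.

The law of each coordinate of $X$ does not depend on $\eta$. By Cauchy–Schwarz, a linear functional of the first coordinate and one of the second have absolute correlation at most $\eta$. Hence the covariance matrices of the data satisfy $(1-\eta)\Sigma_0\le\Sigma_\eta\le(1+\eta)\Sigma_0$, whatever the observation times. Now (F2) applies with $\kappa=1/4$ and gives MSE at least $c\lambda^{-2\gamma}$. $\square$

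# Chapter 4. Analytical Framework for Gaussian Processes

Theorem 3.2 shows that the rate $N^{-1}$ needs more structure when the path is rough. This chapter develops that structure.

## 4.1 The Gaussian Model

**Assumption (G).** The process $(X_t)_{t\in\mathbb R}$ is continuous, with centred, jointly Gaussian, stationary increments. The even matrix function $\psi(t)=\frac12\mathbb E[X_{0,t}X_{0,t}^\top]$ satisfies
$$\mathbb E[X_{s,t}X_{u,v}^\top]=\psi(v-s)-\psi(v-t)-\psi(u-s)+\psi(u-t).\tag{4.1}$$
It is $C^2$ on $(0,\infty)$, and for some $H\in(1/4,1)$ and $L>0$,
$$|\psi(t)|\le Lt^{2H},\quad|\psi''(t)|\le Lt^{2H-2}\quad(0<t\le2),\qquad\int_1^\infty|\psi''|^2\le L^2.\tag{4.2}$$
We denote this class by $\mathcal G(H,L)$.

By polarisation, (4.1) says exactly that the covariance matrices of pairs of increments are symmetric. This is what we mean by reversibility. It is automatic for independent coordinates and is preserved by linear maps.

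The class contains fractional Brownian motion for $1/4<H<3/4$. It also contains stationary fOU with independent coordinates for every $H\in(1/4,1)$. Indeed, consider a coordinate with unit volatility, mean reversion $\theta$ and covariance $R$. Its spectral density gives $\psi(t)\le t^{2H}/2$ and
$$\psi''(t)=H(2H-1)t^{2H-2}-\theta^2R(t),\qquad t>0.$$
At infinity, $\psi''(t)=O(t^{2H-4})$ [15, Lemma B.2].

From now on, put
$$H_0=\min(H,2/5),\qquad\omega=4H_0-1>0,\qquad\varphi=\psi'.$$
The bounds (4.2) also hold with $H_0$, up to a constant, and they give $|\varphi(t)|\le Ct^{2H_0-1}$ on $(0,2]$. Thus $\varphi$ lies in a bounded subset of
$$\mathcal H=L^2((0,1);\mathbb R^{d\times d}).$$
We write $\|\cdot\|$ for the norm of $L^2(0,1)$.

## 4.2 Supporting Lemmas

Let $\Delta_n=\{0<t_1<\dots<t_n<1\}$, with $t_0=0$ and $t_{n+1}=1$. A *diagram* $\Gamma$ on $\Delta_n$ is a finite list of edges $e=(a_e,b_e)$ with $0\le a_e\le b_e\le n+1$. For scalar functions $f_e$ on $[0,1]$, put
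$$I_\Gamma(f)=\int_{\Delta_n}\prod_ef_e(t_{b_e}-t_{a_e})\,dt.$$

We regard $\Gamma$ as a multigraph in which $0$ and $n+1$ are the same vertex, called the *root*. We call $\Gamma$ *sparse* if it has no loops and each component has at most one cycle. Two parallel edges count as a cycle.

**Lemma 4.1 (Bound for sparse diagrams).** *If $\Gamma$ is sparse, then $I_\Gamma(|f|)\le\prod_e\|f_e\|$.*

**Proof.** Extend each $|f_e|$ periodically and enlarge the domain to $(\mathbb R/\mathbb Z)^n$, with the root at $0$. Choose one edge from each cycle. The chosen edges form a forest, and so do the remaining edges.

Along a forest, the differences $t_{b_e}-t_{a_e}$ modulo one are independent and uniform. This follows by removing non-root leaves one at a time. Now apply Cauchy–Schwarz to the products over the two forests. $\square$

**Lemma 4.2 (Removal of derivatives).** *Let $\pi$ be a pairing of $\{1,\dots,2m\}$. There is a finite signed list of sparse diagrams, with edges indexed by $\pi$, such that*
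$$\int_{\Delta_{2m}}\prod_{e\in\pi}f_e'(t_{b_e}-t_{a_e})\,dt=\sum_\Gamma\pm I_\Gamma(f)\tag{4.3}$$
*for all smooth $f_e$ with $f_e(0)=0$.*

**Proof.** For a set $A\subset\{1,\dots,n\}$ and a Lipschitz function $F$, the fundamental theorem of calculus gives
$$\int_{\Delta_n}\sum_{i\in A}\partial_iF=\sum_{i=0}^n\big(\mathbf 1_A(i)-\mathbf 1_A(i+1)\big)\int_{\Delta_{n-1}}F|_{t_i=t_{i+1}}.\tag{4.4}$$

Call an edge *marked* if it still carries a derivative. We remove the marks one at a time while preserving the following property:

> The diagram is sparse. Every component containing a marked edge is a tree, has exactly one marked edge, and does not contain the root.

The property holds initially, since the marked components are single edges.

Take a marked edge $e$. Deleting it splits its tree into two parts, and we let $A$ be the part containing $b_e$. No other edge has exactly one endpoint in $A$. Hence the integrand equals $\sum_{i\in A}\partial_iF$, where $F$ is the same product with $e$ unmarked.

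By (4.4), each resulting term identifies a vertex of $A$ with a vertex outside $A$. Only $e$ can become a loop. In that case $t_{a_e}=t_{b_e}$, and the term vanishes because $f_e(0)=0$. Otherwise there are two cases.

- Both vertices lie in the tree of $e$. This tree then becomes a component with one cycle and no marked edge.
- They lie in different components. An unmarked tree is then attached to the other component at a single vertex, which creates no cycle.

The property persists in both cases. After $m$ steps no mark remains. $\square$

## 4.3 Polynomial Representation and Exact Formulas

Let $f\in\mathcal H$, and let $w$ be a word of length $2m$. Define $P_w(f)$ as the sum over all pairings of the right side of (4.3), with $f_{(a,b)}=f^{w_aw_b}$. Put $P_\emptyset=1$, and put $P_w=0$ for words of odd length.

By Lemma 4.1, the map $P:\mathcal H\to T^{(M)}$ is a finite sum of bounded multilinear forms evaluated on the diagonal. Each gradient $\nabla P_w$ is therefore bounded and Lipschitz on bounded sets. For $f$ in a bounded set and all $\zeta\in\mathcal H$,
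$$|P_w(f+\zeta)-P_w(f)-\langle\nabla P_w(f),\zeta\rangle|\le C(\|\zeta\|^2+\|\zeta\|^M).\tag{4.5}$$

Let $\kappa_\varepsilon$ be a smooth even mollifier supported in $[-\varepsilon,\varepsilon]$, with $\varepsilon\le1$, and put $X^\varepsilon=X*\kappa_\varepsilon$.

**Proposition 4.3 (Representation).** *Under (G), the signatures $S(X^\varepsilon)$ converge in $L^2$ to a limit $S(X)$, and*
$$\Phi=\mathbb E[S(X)]=P(\varphi).$$
*If the coordinates are independent, $S(X)$ is the signature of the canonical lift.*

For dependent coordinates we take this limit as the definition of the signature.

**Proof.** By (4.1),
$$\mathbb E[\dot X^\varepsilon_s(\dot X^{\varepsilon'}_t)^\top]=(\varphi*\kappa_\varepsilon*\kappa_{\varepsilon'})'(t-s).$$
The function $\varphi*\kappa_\varepsilon*\kappa_{\varepsilon'}$ is smooth and odd, so it vanishes at zero. It converges to $\varphi$ in $\mathcal H$ as $\varepsilon,\varepsilon'\to0$. Wick's formula and Lemma 4.2 give
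$$\mathbb E[S(X^\varepsilon)]=P(\varphi*\kappa_\varepsilon*\kappa_\varepsilon)\longrightarrow P(\varphi).$$

Apply the same argument to the $2d$-dimensional process $(X^\varepsilon,X^{\varepsilon'})$, up to level $2M$. By the shuffle identity, $\mathbb E[S_w(X^\varepsilon)S_w(X^{\varepsilon'})]$ has a limit as $\varepsilon,\varepsilon'\to0$. Hence $S_w(X^\varepsilon)$ is Cauchy in $L^2$.

For the last claim, let $I\subset[-1,2]$ have length $\ell\le1$, and let $I'$ range over nonoverlapping subintervals of $[-1,2]$. Then
$$\sum_{I'}|\mathbb E[X_IX_{I'}^\top]|\le\int_{-3}^3|\varphi(u+\ell)-\varphi(u)|\,du\le C\ell^{2H_0}.$$
Here we used the bound on $\varphi$ for $|u|\le2\ell$, and the bounds on $\varphi'$ elsewhere.

Averaging over translations gives the same estimate on $[0,1]$ for $(X,X^\varepsilon)$, uniformly in $\varepsilon$. Raise it to the power $\rho=1/(2H_0)\in(1,2)$ and sum over a partition $\{I\}$. This verifies the hypothesis of (F4), which identifies the limit. $\square$

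Level two of $\Phi$ equals $\psi(1)$. We also need one coordinate of level four. Suppose the first two coordinates of $X$ are independent, with the same scalar functions $\psi$ and $\varphi$. Then
$$\begin{aligned}\Phi_{1212}&=\int_{0<s<t<1}\big(\varphi(t)-\varphi(t-s)\big)\big(\varphi(1-s)-\varphi(t-s)\big)\,ds\,dt\\&=\int_0^1(1-u)\varphi(u)^2\,du-\int_0^1\psi(u)\varphi(1-u)\,du.\end{aligned}\tag{4.6}$$
For the mollified process, the first line follows by integrating out $t_1$ and $t_4$, and the second by expanding the product. The last expression is continuous in $\varphi\in L^2$, so it passes to the limit.

## 4.4 Sensitivity Analysis and Gradients

**Lemma 4.4 (Regularity of the gradient).** *Let $f$ be Lipschitz with $\|f\|\le R$. Then $\nabla P_w(f)$ has a weak derivative in $\mathcal H$, and*
$$\|(\nabla P_w(f))'\|\le C_R(1+\|f'\|).$$

**Proof.** By duality it suffices to prove
$$|\langle\nabla P_w(f),u'\rangle|\le C_R(1+\|f'\|)\|u\|$$
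for smooth $u$ with compact support in $(0,1)$.

The inner product is a finite sum of sparse diagram integrals. In each, one edge $e$ carries an entry of $u'$, and the others carry entries of $f$. Integrate by parts in a non-root endpoint of $e$. If the derivative falls on another edge, Lemma 4.1 bounds the term by $C_R\|f'\|\|u\|$.

Each boundary term identifies two vertices. If $e$ becomes a loop, the term vanishes because $u(0)=u(1)=0$. Otherwise consider the component of the merged vertex, which has at most two independent cycles. Choose a spanning tree of this component that contains $e$ if the component does.

At most two edges of the component lie outside this tree, and we bound their factors by $\|f\|_\infty$. The remaining diagram is sparse, so the term is at most $C_R(1+\|f\|_\infty^2)\|u\|$. Finally, $\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|$. $\square$

# Chapter 5. Convergence Theory for Gaussian Processes

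## 5.1 Sampling Framework

For $j\ge0$ and $\varepsilon=2^{-j}$, put $\xi_{j,i}=X_{(i-1)\varepsilon,i\varepsilon}$ and
$$c_j(k)=\mathbb E[\xi_{j,i}\xi_{j,i+k}^\top]=\psi((k+1)\varepsilon)-2\psi(k\varepsilon)+\psi((k-1)\varepsilon).$$

The Haar basis of $L^2(0,1)$ consists of the constant $1$ and the functions
$$h_{j,k}=2^{(j-1)/2}\big(\mathbf 1_{[k\varepsilon,(k+1)\varepsilon)}-\mathbf 1_{[(k-1)\varepsilon,k\varepsilon)}\big),\qquad j\ge1,\quad0<k<2^j,\quad k\text{ odd}.$$
The corresponding coefficients of $\varphi$ are $c_0(0)/2$ and $2^{(j-1)/2}c_j(k)$. Each is a multiple of a covariance of two increments, so each can be estimated without bias.

Choose $J$ and integers $n_j,q_j$ with $1\le q_j\le\min(n_j,2^j)$ for $0\le j\le J$. Define
$$\widehat c_j(k)=\frac1{n_j}\sum_{i=1}^{n_j}\xi_{j,i}\xi_{j,i+k}^\top,\qquad\widehat\varphi=\frac{\widehat c_0(0)}2+\sum_{j=1}^J\ \sum_{\substack{0<k<q_j\\k\text{ odd}}}2^{(j-1)/2}\,\widehat c_j(k)\,h_{j,k}.$$
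The estimator is
$$\widehat\Phi=P(\widehat\varphi).$$
It uses the times $i2^{-j}$ with $0\le i<n_j+q_j$ and $0\le j\le J$. The mean $\bar\varphi=\mathbb E\widehat\varphi$ is the orthogonal projection of $\varphi$ onto the retained Haar functions.

## 5.2 Supporting Lemmas

Assumption (G) gives
$$|c_j(k)|\le C\varepsilon^{2H_0}(1+|k|)^{2H_0-2}\quad(|k|\le2^j),\qquad\sum_{|k|>2^j}|c_j(k)|^2\le C\varepsilon^3.\tag{5.1}$$
For $|k|\le1$ this follows from the bound on $\psi$. For $k\ge2$ we use $|c_j(k)|\le\varepsilon\int_{(k-1)\varepsilon}^{(k+1)\varepsilon}|\psi''|$, together with Cauchy–Schwarz when $k>2^j$.

**Lemma 5.1 (Variance at one scale).** *For all matrices $u_0,\dots,u_{q_j-1}$,*
$$\mathrm{Var}\Big(\sum_{k<q_j}\langle u_k,\widehat c_j(k)\rangle\Big)\le\frac{C2^{-4jH_0}}{n_j}\sum_k|u_k|^2.$$

**Proof.** Write $n=n_j$ and $q=q_j$, and normalise $\sum_k|u_k|^2=1$. Stack the $n+q-1\le2n$ increments into a Gaussian vector $\xi$ with covariance $\Sigma$. The statistic equals $\xi^\top\mathsf B\xi/n$ for a symmetric matrix $\mathsf B$ with
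$$|\mathsf B|^2\le n,\qquad\|\mathsf B\|_{\rm op}\le\sum_k|u_k|\le\sqrt q.$$
Its variance is $2n^{-2}\mathrm{tr}((\mathsf B\Sigma)^2)\le2n^{-2}|\mathsf B\Sigma|^2$.

Split $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ contains the lags $|k|\le2^j$. Since $2H_0-2<-1$, summing rows in (5.1) gives $\|\Sigma'\|_{\rm op}\le C\varepsilon^{2H_0}$. The second part of (5.1) gives $|\Sigma''|^2\le Cn\varepsilon^3$. Hence
$$|\mathsf B\Sigma|^2\le2|\mathsf B|^2\|\Sigma'\|_{\rm op}^2+2\|\mathsf B\|_{\rm op}^2|\Sigma''|^2\le Cn(\varepsilon^{4H_0}+q\varepsilon^3).$$
Finally, $q\varepsilon^3\le\varepsilon^2\le\varepsilon^{4H_0}$. $\square$

**Lemma 5.2 (Fluctuation of the estimator).** *Put*
$$\mathcal W=\sum_{j\le J}2^{-j\omega/2}n_j^{-1/2},\qquad\mathcal U=\sum_{j\le J}2^{-j\omega}q_j/n_j.$$
*Then $\mathbb E|\widehat\Phi-P(\bar\varphi)|^2\le C(\mathcal W^2+\mathcal U^2)$.*

**Proof.** Let $\zeta=\widehat\varphi-\bar\varphi$. For deterministic $u\in\mathcal H$, apply Lemma 5.1 to the Haar coefficients of $u$ at each scale. Since $2^j2^{-4jH_0}=2^{-j\omega}$, Minkowski's inequality gives
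$$\|\langle u,\zeta\rangle\|_{L^2(\Omega)}\le C\mathcal W\|u\|.$$
No independence between scales is needed here.

By the same lemma, each scalar Haar coefficient of $\zeta$ at scale $j$ has variance at most $C2^{-j\omega}/n_j$. Parseval's identity, Minkowski's inequality and (F3) give
$$(\mathbb E\|\zeta\|^{2r})^{1/r}\le C_r\,\mathcal U,\qquad r\ge1.$$

Now apply (4.5) at the deterministic point $\bar\varphi$, for which $\|\bar\varphi\|\le\|\varphi\|\le C$. The linear term has second moment at most $C\mathcal W^2$. The remainder has second moment at most $C(\mathcal U^2+\mathcal U^M)$. Since $q_j\le n_j$, we have $\mathcal U\le C$, and the claim follows. $\square$

## 5.3 Convergence Theorem

For an integer $K\ge2$, the *graded design* is given by
$$J=\lceil(\log_2K)^2\rceil,\quad q=\lceil\sqrt K\rceil,\quad q_j=\min(2^j,q),\quad n_j=\max\Big(q,\Big\lceil\frac K{(j+1)^2}\Big\rceil\Big).$$
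All its times lie in $[0,K]$. Their number is at most
$$2K+(J+1)(2q+1)\le C_0K$$
for an absolute constant $C_0$. The design does not depend on $H$, $L$, $d$ or $M$.

**Theorem 5.3 (Parametric rate).** *Let $H\in(1/4,1)$, $L>0$ and $M\ge2$. The graded design uses $N\le C_0K$ observations of one path on $[0,K]$, and*
$$\sup_{\mathcal G(H,L)}\mathbb E|\widehat\Phi-\Phi|^2\le\frac CK\le\frac{CC_0}N.$$
*Conversely, every estimator based on $N$ deterministic times has maximal MSE at least $c/N$ over $\mathcal G(H,L)$.*

**Proof.** *Bias term.* By Parseval's identity and (5.1),
$$\begin{aligned}\|\varphi-\bar\varphi\|^2&\le C\sum_{j>J}2^{-j\omega}+C\sum_{j:\,2^j>q}2^{-j\omega}\sum_{k\ge q}k^{4H_0-4}\\&\le C2^{-J\omega}+Cq^{-\omega}q^{4H_0-3}\\&=C2^{-J\omega}+Cq^{-2}\le C/K.\end{aligned}$$
Since $P$ is Lipschitz on bounded sets, Proposition 4.3 gives $|P(\bar\varphi)-\Phi|^2\le C/K$.

*Fluctuation term.* We have
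$$\mathcal W\le K^{-1/2}\sum_j(j+1)2^{-j\omega/2}\le CK^{-1/2},\qquad\mathcal U\le\frac qK\sum_j(j+1)^22^{-j\omega}\le CK^{-1/2}.$$
Lemma 5.2 completes the upper bound.

*Lower bound.* Fix a process in $\mathcal G(H,L/2)$ with $X_0=0$ and $\psi(1)\ne0$. Compare $X$ with $\sqrt{1+\eta}\,X$, where $\eta=\frac12N^{-1/2}$. The second levels of their expected signatures differ by $\eta\psi(1)$, and (F2) applies with $\kappa=d/8$. $\square$

**Remark (Reversibility is needed).** The processes (3.1) are Gaussian. They satisfy (4.2) with $H=\sigma/2+1/4$, and the second derivatives of their cross-covariances obey the same bounds. They violate only (4.1). By the proof of Theorem 3.2, that condition cannot be dropped when $H<1/2$.

## 5.4 Equispaced Observations

Now suppose that $X$ is observed on $\delta\mathbb Z\cap[0,K]$, where $K\ge2$ is an integer and $\delta=2^{-J}\le1/2$. Use the estimator of Section 5.1 with $q_j=2^j$ and $n_j=(K-1)2^j$. Put
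$$b_H(\delta)=\delta^2\int_\delta^1t^{4H-4}\,dt\asymp\begin{cases}\delta^{4H-1},&H<3/4,\\\delta^2\log(1/\delta),&H=3/4,\\\delta^2,&H>3/4.\end{cases}$$

**Theorem 5.4 (Minimax rate on a grid).** *For $H\in(1/4,1)$ and every $M\ge2$,*
$$\sup_{\mathcal G(H,L)}\mathbb E|\widehat\Phi-\Phi|^2\le C\big(b_H(\delta)^2+K^{-1}\big).$$
*If $M\ge4$, every estimator based on these data has maximal MSE at least $c\big(b_H(\delta)^2+K^{-1}\big)$.*

For $H>1/2$ we have $b_H(\delta)=o(\delta^{2H})$. The discretisation error is thus of smaller order than that of the block average on the same data.

**Proof.** Write $b=b_H(\delta)$, and note that $b\ge c(\delta^{4H-1}+\delta^2)$.

*Fluctuation term.* Here $\mathcal W^2\le C/K$ and $\mathcal U\le C/K$. Lemma 5.2 bounds this term by $C/K$.

*Bias term.* We have $\bar\varphi=\Pi\varphi$, where $\Pi$ averages over cells of length $\delta$. Put $f(t)=\varphi(\max(t,\delta))$. By (4.2),
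$$\|\varphi-f\|^2\le L^2\int_0^\delta\Big(\int_t^\delta u^{2H-2}du\Big)^2dt\le C\delta^{4H-1},\qquad\delta^2\|f'\|^2\le L^2b.$$

The Poincaré inequality on each cell reads $\|(I-\Pi)u\|\le\delta\|u'\|$. It gives $\|(I-\Pi)\varphi\|\le Cb^{1/2}$. Together with Lemma 4.4, it also gives
$$\|(I-\Pi)\nabla P_w(\varphi)\|\le\|\nabla P_w(\varphi)-\nabla P_w(f)\|+\delta\|(\nabla P_w(f))'\|\le Cb^{1/2}.$$
Since $I-\Pi$ is an orthogonal projection, (4.5) yields
$$|P_w(\Pi\varphi)-P_w(\varphi)|\le\big|\langle(I-\Pi)\nabla P_w(\varphi),(I-\Pi)\varphi\rangle\big|+Cb\le Cb.$$
This proves the upper bound.

For the lower bounds we may work in $\mathcal G(H,L')$ for any fixed $L'$. Multiplying the examples by a small constant then places them in $\mathcal G(H,L)$. Coordinates that are not specified are zero.

*The term $K^{-1}$.* Let $X^1_t=\int_0^tV_s\,ds$, where $V$ is the stationary solution of $dV=-\theta V\,dt+dW$. Then $(\psi^{11})''(t)=e^{-\theta|t|}/(2\theta)$, so (G) holds for every $H$. Moreover
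$$\Phi_{11}=\int_0^1(1-t)\frac{e^{-\theta t}}{2\theta}\,dt.$$
The choices $\theta=1$ and $\theta=1+K^{-1/2}$ separate this quantity by at least $cK^{-1/2}$. By Girsanov's theorem, the divergence between the two laws of $V$ on $[0,K]$ is at most $C(K+1)/K\le C$. Apply (F2).

*The term $b^2$.* Let $\Lambda$ be a positive multiple of $2\pi$, and put
$$v(t)=(\delta^2+t^2)^{H-1}e^{-t^2},\qquad R_0(t)=\delta^2v(t),\qquad R_1(t)=\delta^2v(t)\cos(\Lambda t/\delta).$$
The function $v$ is a positive mixture of Gaussian kernels, so $R_0$ and $R_1$ are covariances. In model $i$, take two independent centred stationary Gaussian coordinates with covariance $R_i$. Since $R_0=R_1$ on $\delta\mathbb Z$, the data have the same law in both models.

Differentiation gives $|R_i''(t)|\le C_\Lambda(\delta+t)^{2H-2}$ on $[0,2]$, with uniform Gaussian decay beyond. Consequently
$$R_i(0)-R_i(t)\le C_\Lambda\min(\delta^{2H},\delta^{2H-2}t^2)\le C_\Lambda t^{2H}.$$
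So (G) holds uniformly in $\delta$.

By (4.6), in model $i$,
$$\Phi_{1212}=\int_0^1(1-u)R_i'(u)^2\,du-R_i(0)\big(R_i(0)-R_i(1)\big)-\int_0^1R_i(u)R_i'(1-u)\,du.\tag{5.2}$$
The middle term is the same in both models.

In the rest of the proof, constants do not depend on $\Lambda$. We have $\delta^2\|v\|^2\asymp b$, and $|v'|\le2v/\delta$ on $[0,1]$. Hence
$$\|R_i\|+\|R_0'\|+\big\|R_1'+\Lambda\delta\,v\sin(\Lambda\,\cdot/\delta)\big\|\le Cb^{1/2}.$$

The function $(1-u)v(u)^2$ decreases on $[0,1]$, and $\sin^2(\Lambda u/\delta)$ has mean $1/2$ on every cell. Therefore
$$\delta^2\int_0^1(1-u)v(u)^2\sin^2(\Lambda u/\delta)\,du\ge\frac{\delta^2}2\int_\delta^1(1-u)v(u)^2\,du\ge cb.$$

By Cauchy–Schwarz, the two values of (5.2) differ by at least $(c\Lambda^2-C\Lambda)b$. Fix $\Lambda$ so that this is at least $b$, and apply (F2) with $\kappa=0$. $\square$

With $N\asymp K/\delta$ and $M\ge4$, the minimax MSE on these grids is never of smaller order than $N^{-4/5}$. No estimator on such a grid can match Theorem 5.3.

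# Chapter 6. Conclusion

For reversible Gaussian processes satisfying (G), a bounded average number of observations per block gives MSE of order $1/K$. This holds at every truncation level and for every $H>1/4$. On a dyadic equispaced grid, the same construction removes the $\delta^{2H}$ bias caused by linear interpolation. For general mixing processes roughness does slow estimation, and Theorems 3.1 and 3.2 determine by how much.

The results have several limitations. The graded design requires noise-free observations at very short spacings. Assumption (G) excludes an unknown drift, and it excludes fractional Brownian motion with $H\ge3/4$. The lower bounds concern observation times fixed in advance. We have not shown that the logarithm in Theorem 3.1 is necessary, and we have not tracked how the constants depend on $M$.

# Appendix. Verification of Assumption (D) in Theorem 3.2

Put $\tau=\lambda^{-\sigma}$. The parameters in (3.1) satisfy
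$$a\le\tau\le1,\qquad\lambda a^4=\tau^2\le\lambda^{-\gamma}\le\tau,\qquad\eta a^2\le\lambda^{-1-\gamma}.$$

**Decomposition into loops.** Let $y$ be either $X$ or its interpolation at mesh $2^{-j}$. Divide $[0,1]$ into $n$ equal cells, where $n=\lambda$ for $X$ and $n=\min(2^j,\lambda)$ for the interpolation. With $x_i=X_{i/n}$, Chen's identity gives
$$S(y)=e^{-X_0}\prod_{i=1}^n(\mathbf 1+z_i)\,e^{X_1},\qquad\mathbf 1+z_i=e^{x_{i-1}}S(y|_{\text{cell }i})\,e^{-x_i}.\tag{A.1}$$

The factor $\mathbf 1+z_i$ is the signature of a closed loop whose length is $O(a)$ in every $L^r$. So $z_i$ starts at level two, and its level $k$ is $O(a^k)$ in every $L^r$.

Level two of $z_i$ is a signed area, which is bilinear in the two coordinates. Since $V$ is centred and independent of $U$, its mean is $O(\eta a^2)$. Level three has mean zero because $X$ and $-X$ have the same law. Therefore
$$\|z_i\|_{L^r}\le C_ra^2,\qquad|\mathbb Ez_i|\le C(\eta a^2+a^4)\le C\lambda^{-1-\gamma}.\tag{A.2}$$

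Suppose $2^j\ge\lambda$, and put $\vartheta=\lambda2^{-j}$. The second derivatives of $U$ and $V$ have suprema with finite moments on unit intervals. So on each cell, $X$ and its interpolation differ by $O(a\vartheta)$ in $1$-variation, in every $L^r$. By multilinearity of iterated integrals, the same argument shows that the difference of their variables $z_i$ satisfies (A.2) with an extra factor $\vartheta$.

**A moment bound.** For $1\le l\le M/2$, consider
$$T=\sum_{i_1<\dots<i_l}z^{(1)}_{i_1}\cdots z^{(l)}_{i_l},$$
where each $z^{(k)}_i$ satisfies (A.2) and depends only on $X$ in cell $i$.

Expand the fourth power of a coordinate of $T$. Group its $4l$ indices into clusters by linking indices that differ by at most one. Distinct clusters are independent, because the covariance of $X$ vanishes at lags of at least $1/\lambda$. The number of cluster patterns is bounded, and each cluster has $O(\lambda)$ positions.

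Summed over its positions, a cluster of size one contributes $O(\lambda^{-\gamma})=O(\tau)$. A cluster of size $k\ge2$ contributes $O(\lambda a^{2k})=O(\tau^k)$. Hence $\|T\|_{L^4}\le C\tau^l$.

It follows that $|\mathbb ET|\le C\lambda^{-\gamma}$. For $l=1$ this comes from (A.2), and for $l\ge2$ it comes from $\tau^2\le\lambda^{-\gamma}$.

The factors $e^{-X_0}$ and $e^{X_1}$ equal $\mathbf 1+O(a)$ in every $L^r$. By Hölder's inequality,
$$\|e^{-X_0}Te^{X_1}\|_{L^2}\le C\lambda^{-\sigma},\qquad|\mathbb E[e^{-X_0}Te^{X_1}]|\le C(\lambda^{-\gamma}+a\tau)\le C\lambda^{-\gamma}.\tag{A.3}$$

**Conclusion.** Expand (A.1) for both $Z$ and $Y^{(j)}$. The common term $e^{-X_0}e^{X_1}$ cancels in the difference.

If $2^j<\lambda$, apply (A.3) to each remaining term. Since $\lambda^{-\sigma}\le2^{-j\sigma}$ and $\lambda^{-\gamma}\le2^{-j\gamma}$, this gives (D).

If $2^j\ge\lambda$, telescope each difference of products so that one factor is a difference of the variables $z_i$. The bounds (A.3) then gain a factor $\vartheta\le1$. Since $\sigma\le\gamma<1$,
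$$\vartheta\lambda^{-\sigma}\le2^{-j\sigma},\qquad\vartheta\lambda^{-\gamma}\le2^{-j\gamma}.$$
Thus (D) holds with a constant independent of $N$. $\square$
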